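\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Collaboratively Learning the Best Option on Every Connected Graph, Using Random Clock Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ agents on an undirected graph who face a common multi-armed bandit and remember only one arm each. On waking, an agent tries the arm of a random neighbor and adopts it if it pays. Su, Zubeldia and Lynch showed that if all agents wake at the same rate, a large group on a connected regular graph learns the best arm. On a star the same dynamics fail with constant probability. We show that connectivity is enough once the agents wake at different rates. Let the mean waiting times $\tau_i\ge1$ be i.i.d., with a law that depends on neither the graph nor $N$, and let the initial arms be i.i.d., with positive probability on the unique best arm.
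\begin{itemize}
\item Under a tail condition that holds for all bounded laws and all power laws, the probability that every agent learns the best arm tends to $1$ as $N\to\infty$, uniformly over connected graphs, if and only if $\E\tau=\infty$.
\item Suppose that $\P(\tau>x)$ is of order $1/x$, as it is when the rates are uniform on $(0,1]$. Then the worst-case failure probability is $\Theta(1/\log N)$. Moreover, on every connected locally finite graph, finite or infinite, each agent holds a wrong arm at time $t$ with probability $O((\log\log M)^2/\log M)$, where $M=\min\{t,N\}$. This is tight up to the factor $(\log\log M)^2$.
\end{itemize}
Probabilities include the draw of the rates. The lower bounds assume that the second-best arm has positive mean and positive initial probability. We also show that independent uniform self-weights make DeGroot averaging asymptotically accurate on all connected undirected graphs.
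\end{abstract}

\section{Introduction}
People and animals often choose among options of unknown quality by trying what a neighbor uses and keeping it if it works. The groups in which this happens are uneven in two ways:
\begin{itemize}
\item Connections: a few individuals are watched by much of the group, while most are watched by few.
\item Activity: some individuals act often and others rarely. Persistent differences of this kind are documented in human communication data \cite{perra} and in ant colonies \cite{ants}.
\end{itemize}
The first kind of unevenness is a well-known obstacle to collective learning, since an early mistake of a highly connected individual can be copied by everyone \cite{GJ}. This paper shows that the second kind can remove the obstacle.

We use the model of Su, Zubeldia and Lynch \cite{SZL}. The options are the arms of a Bernoulli bandit, and each agent has a time-invariant finite memory. A lone agent of this kind cannot learn the best arm \cite{CH}. It is shown in \cite{SZL} that a group can, by simple imitation, when all agents wake at a common rate. Both main results of \cite{SZL} restrict the graph. The learnability theorem requires it to be regular, or to have a doubly stochastic random-walk matrix, which for a connected undirected graph is the same condition. The transient theorem requires the minimum degree to diverge and the time horizon to be fixed.

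Some restriction is needed. On a star, there is a constant probability that the center starts with a wrong arm and converts every leaf before it samples a leaf that disagrees. The question is then whether agents who know nothing about the network, not even its size or their own degrees, can learn on \emph{all} large connected graphs.

\medskip
\noindent{\bf Approach and key contributions}:
We keep the imitation rule of \cite{SZL} and drop the assumption of a common rate. Agent $i$ wakes at rate $1/\tau_i$, where the \emph{inertias} $\tau_i\ge1$ are drawn independently from one fixed law. Initial arms are i.i.d., and each is the best arm with positive probability.
\begin{itemize}
\item {\bf A criterion for learning on all graphs.} Under the tail condition (A) of Section~\ref{sec:model}, the group learns with probability tending to $1$, uniformly over connected graphs, exactly when the mean inertia is infinite (Theorem~\ref{thm:iff}). If $\P(\tau>x)$ is of order $1/x$, the worst-case failure probability is of order $1/\log N$ (Theorem~\ref{thm:rate}).

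The influence of an agent is its degree times its inertia. For tails of order $1/x$, we show that the total influence exceeds the largest one by a logarithmic factor on every connected graph. For heavier power tails this is false even on the complete graph, where a few very slow agents hold a constant share. Learning then succeeds for a different reason: a very slow agent who starts with the best arm is unlikely ever to give it up. Proving this on arbitrary graphs is the main technical step.

\item {\bf A graph-independent transient bound.} For tails of order $1/x$, we bound the error of each single agent at each time by a function of $\min\{t,N\}$ alone, and the bound is nearly tight (Theorem~\ref{thm:transient}). It covers bounded-degree graphs, graphs with hubs and infinite graphs, and it uses no mean-field limit.
\end{itemize}
The necessity and tightness claims assume that the second-best arm sometimes pays and is initially present. The guarantees are slower than the exponential bound of \cite{SZL} for regular graphs, but they ask only that the graph be connected.

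\section{Related Work}
\begin{itemize}
\item {\bf Collaborative bandits with bounded memory:}
The finite-memory bandit goes back to Robbins \cite{robbins} and to Cover and Hellman \cite{CH}. Imitation dynamics for bandits are analyzed on the complete graph by Celis, Krafft and Vishnoi \cite{CKV} and by Lazarsfeld and Alistarh \cite{LA}. Li et al.\ \cite{Li} treat irregular graphs with a different algorithm, which spreads recommendations along Metropolis--Hastings walks. It uses synchronous rounds, the neighbors' degrees, messages of $O(\log N)$ bits, and walk lengths that depend on $N$ and on the spectral gap. The dynamics studied here use none of these.

\item {\bf Wisdom of crowds:}
Golub and Jackson \cite{GJ} showed that DeGroot averaging \cite{degroot} is asymptotically accurate exactly when the largest influence vanishes, which excludes the star with equal self-weights. Como, Fagnani and Proskurnikov \cite{CFP} study self-weights that are adapted to the network. In Corollary~\ref{cor:degroot} they are drawn at random, with no reference to it.

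\item {\bf Voter models with bias or random rates:}
With two arms the dynamics are a biased voter model \cite{WB}; see \cite{SAR,BGKM} for results on finite graphs. Degree weights appear in \cite{SAR}, and our Lemma~\ref{lem:volume} is the usual gambler's-ruin supermartingale applied to such weights. Masuda, Gibert and Redner \cite{MGR} studied the unbiased voter model with random rates. They noted that the inertia-weighted density is conserved, and that slow agents delay consensus on the complete graph and the ring. The unbiased model on $\mathbb Z$ was studied earlier by Fontes, Isopi and Newman \cite{FIN}; its dual walk is Bouchaud's trap model \cite{bouchaud}. We are not aware of earlier work showing that random rates lead to correct consensus uniformly over graphs.

\item {\bf Probabilistic tools:}
The logarithmic gap between the sum and the maximum of variables with tail $1/x$ is the classical St.\ Petersburg phenomenon \cite{feller}. Lemma~\ref{lem:edges} is in the spirit of the short-walk estimates of Barnes and Feige \cite{BF}. We also use Foster's theorem \cite{foster} and standard facts on electrical networks \cite{LP}.
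\end{itemize}

\section{Model}\label{sec:model}

\subsubsection*{Social group}
The agents are the vertices of a simple, undirected, connected, locally finite graph $G=(V,E)$ with $N=|V|\ge2$. The graph is finite unless we say otherwise. Agent $i$ has neighbor set $V_i$ and degree $d_i=|V_i|$.

\subsubsection*{Learning goal}
There are $K\ge 2$ arms. A pull of arm $k$ pays $1$ with probability $p_k$, independently of everything else, and $p_1>p_2\ge\dots\ge p_K\ge0$. The agents know neither these numbers nor their order. An agent \emph{learns} if it eventually pulls only arm $1$.

\subsubsection*{Bounded memory}
The memory of an agent is its preferred arm, so it has $K$ states. Initial preferences are i.i.d.\ with law $(q_1,\dots,q_K)$, where $q_1>0$. For example, each agent may start with a uniformly random arm.

\subsubsection*{Learning dynamics}
Agent $i$ has a Poisson clock of rate $1/\tau_i$. When it rings, the agent takes two steps:
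\begin{enumerate}
\item {\bf Sampling}: it chooses a uniformly random neighbor and pulls the arm that this neighbor prefers.
\item {\bf Adopting}: if the pull pays, it makes that arm its preference.
\end{enumerate}
This is the rule of \cite{SZL} for agents who have a preference. The inertias $\tau_i$ are i.i.d.\ copies of a random variable $\tau\in[1,\infty)$, independent of the initial preferences. Equivalently, all clocks have rate $1$ and agent $i$ ignores each ring with probability $1-1/\tau_i$.

An inertia is a fixed trait. It is never updated or communicated, and it carries no information on the rewards or the graph. Each agent thus remains a time-invariant finite automaton, although different agents run at different speeds. We use two conditions on the law of $\tau$:
\begin{itemize}
\item[(A)] There is $L>1$ such that $\P(\tau>Lx)\le\frac12\P(\tau>x)$ for all $x\ge1$.
\item[(B)] There are $0<c_1\le1\le c_2$ such that $c_1/x\le\P(\tau>x)\le c_2/x$ for all $x\ge1$.
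\end{itemize}
Condition (A) holds for bounded laws and for all tails that vary regularly with a negative exponent. Condition (B) implies (A) and $\E\tau=\infty$. It holds whenever the rate $1/\tau$ has a density that is continuous and positive at $0$, so it requires no tuning.

\subsubsection*{System state}
Let $A_t$ be the set of agents who prefer arm $1$ at time $t$. On a finite graph, $A_t$ is almost surely absorbed at $V$ or at $\emptyset$. In the first case every agent learns, and in the second none does. Define
\[
\fail(G)=\P(A_t\text{ is absorbed at }\emptyset),\qquad \fail_N=\max_{G\text{ connected},\ |V|=N}\fail(G).
\]
These probabilities average over the inertias, and we write $\P(\,\cdot\mid\boldsymbol\tau)$ to condition on them. The \emph{weight} of agent $i$ is $w_i=d_i\tau_i$, and $w(S)=\sum_{i\in S}w_i$. The positive constants $c$ and $C$ may change from line to line. They depend only on $p_1,p_2,q_1,q_2$ and the law of $\tau$.

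\section{Main Results}
Subsection~\ref{sec:learn} concerns the final outcome and Subsection~\ref{sec:trans} the error at finite times. Subsection~\ref{sec:compare} compares the two and discusses the assumptions.

\subsection{Learnability}\label{sec:learn}

\begin{theorem}\label{thm:iff}\leavevmode
\begin{itemize}
\item[(i)] If (A) holds and $\E\tau=\infty$, then $\fail_N\to0$ as $N\to\infty$.
\item[(ii)] If $\E\tau<\infty$ and $p_2,q_2>0$, then every star $G$ has $\fail(G)\ge q_2\exp(-\E\tau/p_2)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:iff}. Part (i) has two cases. If no agent has a noticeable share of $w(V)$, a supermartingale argument applies. Otherwise some agent $v$ with a noticeable share starts with arm $1$. If all arms were equally good, $v$ would have to supply up to $w(V)$ units of weight to convert the group, and could well be converted first. We show that the advantage of arm $1$ reduces this amount to $o(w(V))$. The gain comes from the many time scales that an infinite mean creates along a random walk leaving $v$.

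\begin{remark}
For $\P(\tau>x)=x^{-\alpha}$ and $p_2,q_2>0$, the group learns on all large connected graphs exactly when $\alpha\le1$. Part (ii) includes equal rates.
\end{remark}

Under (B) we can identify the worst case up to a constant factor.

\begin{theorem}\label{thm:rate}
Suppose that (B) holds. Then $\fail_N\le C/\log N$. If $p_2,q_2>0$, then also $\fail_N\ge c/\log N$ for $N\ge3$, and the star attains this bound.

Furthermore, for every connected graph and every $\delta\in(0,1)$, with probability at least $1-\delta-CN^{-c}$ the inertias are such that the conditional failure probability is at most $CN^{-c\delta}$.
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The last statement says that most populations have a polynomially small failure probability. The logarithm comes from unlucky draws, such as a hub that is itself slow.

\paragraph{Generalizations}
In \cite{SZL} an agent may start with no preference, and it then explores with probability $\mu$. All our upper bounds remain valid with such agents, provided that the initial states are i.i.d.\ with $q_1>0$ and that $p_1'=(1-\mu+\mu/K)p_1>p_2$. Indeed, an undecided agent $i$ adopts arm $1$ at rate at least $p_1'|V_i\cap A_t|/w_i$ and causes no losses. The comparison process of Appendix~\ref{app:prelim} therefore still lies below $A_t$, with $p_1'$ in place of $p_1$.

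The estimate behind Theorem~\ref{thm:rate} also applies to linear averaging.

\begin{corollary}\label{cor:degroot}
Suppose that (B) holds and $\tau>1$ almost surely. Let the signals $x_i(0)$ be independent of each other and of the inertias, with common mean $\theta$ and variances at most $\sigma^2$. Let
\[
x_i(n+1)=\Big(1-\frac1{\tau_i}\Big)x_i(n)+\frac1{\tau_id_i}\sum_{j\in V_i}x_j(n).
\]
On every finite connected graph the $x_i(n)$ have a common limit $x_\infty$, and $\E(x_\infty-\theta)^2\le C\sigma^2/\log N$.
\end{corollary}

\subsection{Transient System Behaviors}\label{sec:trans}
Here $G$ may be infinite, in which case $N=\infty$. Let $X$ be the simple random walk on $G$ that waits at each vertex $x$ for an exponential time of mean $\tau_x$. We write $\bP_x$ and $\bE_x$ for its law from $x$ given the inertias. Let $O_t$ be the largest total time that $X$ spends at a single vertex during $[0,t]$.

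We first show that an agent is accurate whenever the walk started from it has no dominant vertex. This holds for arbitrary inertias.

\begin{proposition}\label{prop:local}
For all inertias $\tau_x\ge1$, every agent $i$ and all $0<T\le t/2$,
\[
\P(i\notin A_t\mid\boldsymbol\tau)\le C\Big(e^{-ct/T}+\frac{\bE_i[O_{5t}]}{T}\Big).
\]
\end{proposition}

With equal rates, the walk on a star spends half of its time at the center, and the bound is empty. Under (B) no graph behaves in this way.

\begin{theorem}\label{thm:transient}
Suppose that (B) holds. For every connected locally finite graph, every agent $i$ and every time $t$ with $M=\min\{t,N\}\ge16$,
\[
\P(i\notin A_t)\le C\,\frac{(\log\log M)^2}{\log M}.
\]
If $p_2,q_2>0$, then the center $o$ of the star with $N$ vertices has $\P(o\notin A_t)\ge c/\log M$.
\end{theorem}

Both results are proved in Appendix~\ref{app:transient}.

\begin{corollary}
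Under (B), on every infinite connected locally finite graph, the preference of each agent converges in probability to arm $1$, at a rate that depends on neither the agent nor the graph.
\end{corollary}

\subsection{Learnability versus transient, and the role of the assumptions}\label{sec:compare}
In \cite{SZL}, the limits $t\to\infty$ and $N\to\infty$ are shown to commute on connected regular graphs of diverging degree. Under (B), Theorem~\ref{thm:transient} gives a joint limit. The expected fraction of agents outside $A_t$ tends to $0$ whenever $t$ and $N$ both diverge, at any relative speed and along any sequence of connected graphs.

Theorem~\ref{thm:iff}(ii) shows that the inertias must be spread out. They can also be spread out too far, so (A) cannot simply be deleted from part (i).

\begin{example}
Let $\tau=\exp(\exp(1/U))$ with $U$ uniform on $(0,1)$, and let $p_2,q_2>0$. Let $z$ be the slowest agent and $\tau'$ the second largest inertia. With probability tending to $1$, $\log\tau_z\ge e^{\sqrt N}\log\tau'$. Suppose that $z$ starts with arm $2$ and is frozen. In any time interval of length $N$, the other agents copy arm $2$ one after another along a spanning tree with probability at least $(p_2e^{-N}/(N\tau'))^N$. The expected time until this happens is $o(\tau_z)$. Hence $\fail(G)\ge q_2-o(1)$ along every sequence of connected graphs with $N\to\infty$.
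\end{example}

\section{Concluding Remarks}
With a common clock rate, whether imitation finds the best arm depends on the shape of the network. With i.i.d.\ inertias that have infinite mean and satisfy (A), it succeeds with high probability on all large connected undirected graphs. Under (B), we determined the worst-case failure probability up to a constant and the worst-case error at time $t$ up to an iterated logarithm.

Several questions remain open. Our proof of Theorem~\ref{thm:iff}(i) gives no explicit rate, and we do not know whether tails $x^{-\alpha}$ with $\alpha<1$ make $\fail_N$ polynomially small. Our transient bound assumes (B), and all our proofs use undirected edges. Finally, we do not know whether some other finite-state rule, run by identical agents at equal rates and with no knowledge of the graph, can learn on all connected graphs.

\appendix

\section{Preliminaries}\label{app:prelim}
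Write $q=q_1$, and let $\cE,\cE_1,\cE_2,\dots$ be independent exponential variables of mean $1$. Put $m(x)=\E\min\{\tau,x\}$. This function is nondecreasing, $m(x)/x\to0$, and $m(x)\to\infty$ if $\E\tau=\infty$. Under (B), $m(x)\ge c_1\log x$ for $x\ge1$, and $\P(\tau>x)\le c_2/x$ for all $x>0$. We use the Chernoff bound
\begin{equation}\label{eq:chernoff}
\P(Z\le\E Z/2)\le e^{-\E Z/8}
\end{equation}
for a sum $Z$ of independent $[0,1]$-valued variables.

\subsection{A two-type comparison process}
Put $\Delta=\min\{1,p_1/p_2-1\}$, with $\Delta=1$ if $p_2=0$, and
\[
\rho=1+\Delta,\qquad b=p_1/\rho\in[p_2,1],\qquad \beta=q\Delta/2.
\]
Attach an independent uniform variable $U$ to each clock ring, and let arm $k$ pay when $U\le p_k$. With the same clocks, sampled neighbors and variables, evolve a second set from $A_0$. The waking agent joins this set if its sampled neighbor is in the set and $U\le p_1$. It leaves if the neighbor is outside the set and $U\le b$. Each update preserves inclusion in $A_t$. Let $S_t$ be the second set at time $t/b$, so that $S_{bt}\subseteq A_t$. It suffices to prove all upper bounds for $S_t$.

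Identify a set $S$ with its indicator function, and define
\[
n_x^+=(1-S(x))\frac{|V_x\cap S|}{w_x},\qquad n_x^-=S(x)\frac{|V_x\setminus S|}{w_x}.
\]
Then $x$ joins $S_t$ at rate $\rho n_x^+$ and leaves it at rate $n_x^-$. The walk $X$ has generator
\[
Qf(x)=\frac1{w_x}\sum_{y\in V_x}\big(f(y)-f(x)\big),
\]
which is self-adjoint in $\ell^2(w)$, and $QS(x)=n_x^+-n_x^-$. So the generator $\cL$ of $S_t$ acts on the coordinate $S(x)$ by
\begin{equation}\label{eq:gen}
\cL\,S(x)=QS(x)+\Delta n_x^+.
\end{equation}
Each site changes at rate at most $2$ and consults one neighbor at a time. Hence the construction is also valid on infinite graphs, and $Q$ is bounded on $\ell^\infty$.

\begin{lemma}\label{lem:volume}
On a finite graph, with $w_{\max}=\max_iw_i$,
\[
\P(S_t\text{ is absorbed at }\emptyset\mid\boldsymbol\tau)\le\exp\big(-\beta\,w(V)/w_{\max}\big).
\]
\end{lemma}
\begin{proof}
Let $\theta=(\log\rho)/w_{\max}$. An edge $xy$ with $x\in S$ and $y\notin S$ contributes
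\[
\frac{e^{\theta w_x}-1}{w_x}-\rho\,\frac{1-e^{-\theta w_y}}{w_y}\le\frac{\rho-1}{w_{\max}}-\rho\,\frac{1-1/\rho}{w_{\max}}=0
\]
to $e^{\theta w(S)}\cL e^{-\theta w(S)}$. Hence $e^{-\theta w(S_t)}$ is a supermartingale, and the probability in question is at most $\prod_i\big(1-q(1-e^{-\theta w_i})\big)$. By concavity, $1-e^{-\theta w_i}\ge(1-1/\rho)w_i/w_{\max}$. Finally, $q(1-1/\rho)\ge\beta$.
\end{proof}

\subsection{Random walk estimates}
\begin{lemma}\label{lem:light}
Suppose that a finitely supported law on ordered pairs of vertices has both marginals equal to $\pi$, and all its atoms are at most $\eta\le1/4$. Then
\[
\sum_x\E\min\{\pi_x\tau,1\}\ge\tfrac14m(\eta^{-1/4}).
\]
\end{lemma}
\begin{proof}
The set $B=\{x:\pi_x>\eta^{1/4}\}$ has at most $\eta^{-1/4}$ elements. Therefore $B\times B$ has probability at most $\eta^{1/2}\le1/2$, which gives $\pi(B)\le3/4$. For $x\notin B$ we have $\E\min\{\pi_x\tau,1\}\ge\pi_xm(\eta^{-1/4})$.
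\end{proof}

\begin{lemma}\label{lem:clock}
Let $\eta\le1/4$ and $\psi(\eta)=m(\eta^{-1/4})/128$. Let $y_1,\dots,y_n$ be a fixed sequence of vertices in which no ordered pair occurs consecutively more than $\eta n-1$ times. Then
\[
\P\Big(\sum_{k=1}^n\tau_{y_k}\cE_k\le n\psi(\eta)\Big)\le e^{-\psi(\eta)/4}.
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the empirical distribution of the sequence. Lemma~\ref{lem:light} applies to the empirical distribution of the $n$ cyclically consecutive pairs. Put $\Gamma_x=\sum_{k:y_k=x}\cE_k$. The Paley--Zygmund inequality gives $\P(\Gamma_x\ge n\pi_x/2)\ge1/8$. Hence $Z=\sum_x\min\{\tau_x\Gamma_x/n,1\}$ has mean at least $\frac1{16}\cdot\frac14m(\eta^{-1/4})=2\psi(\eta)$. Its terms are independent and $\sum_k\tau_{y_k}\cE_k\ge nZ$, so \eqref{eq:chernoff} applies.
\end{proof}

For distinct vertices $v,z$ of a finite graph, the \emph{crossing} from $v$ to $z$ is the discrete simple random walk from $v$, conditioned to reach $z$ before returning to $v$, and stopped at $z$. Its law does not involve the inertias. For any walk, let $J_n$ be the largest number of traversals of one oriented edge during the first $n$ steps.

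\begin{lemma}\label{lem:edges}
There is an absolute constant $C_0$ such that, for all $n\ge1$ and $\eta>0$, the probability that $J_n>\eta n$ is at most $C_0/(\eta^2\min\{\sqrt n,N\})$ for simple random walk from any vertex, and at most $C_0/(\eta^2\sqrt n)$ for any crossing.
\end{lemma}
\begin{proof}
For simple random walk put $h\equiv1$ and $k=\min\{\lceil\sqrt n\rceil,N\}$. For a crossing, let $h(x)$ be the probability that simple random walk from $x$ hits $z$ before $v$, and put $k=\lceil\sqrt n\rceil$. After its first step, either walk is the network walk with conductances $c(x,y)=h(x)h(y)$, killed at $z$ in the second case. The total conductance at a vertex $x$ other than $v,z$ is $c(x)=d_xh(x)^2$. Let $g(x,y)$ be the expected number of visits to $y$ at times $0,\dots,n$ from $x$, divided by $c(y)$. Then $g(x,y)=g(y,x)\le g(x,x)$.

A crossing traverses an edge at $v$ or $z$ at most once. Consider any other edge $xy$, with $h(x)\ge h(y)>0$. Choose a connected set $B\ni x$ on which $h\ge h(x)$, as follows. For simple random walk take any connected set of $k$ vertices. For a crossing, the maximum principle gives a self-avoiding path from $x$ to $z$ on which $h\ge h(x)$. Take its first $k$ vertices, or all of them if there are fewer. Any two vertices of $B$ are joined by a path of resistance at most $k/h(x)^2$.

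If $z\in B$, then $g(x,x)\le k/h(x)^2$. Otherwise $|B|=k$ and $\sum_{u\in B}c(u)g(x,u)\le n+1$, so some $u\in B$ has $g(x,u)\le(n+1)/(kh(x)^2)$. Splitting the visits to $x$ at the hitting time of $u$ gives $g(x,x)\le k/h(x)^2+g(u,x)$. In both cases
\[
c(x,y)g(x,x)\le\kappa:=k+(n+1)/k.
\]
After one traversal of $xy$ in either direction, the expected number of further traversals in that direction is at most $c(x,y)g(x,y)\le\kappa$. So the number $J(e)$ of traversals of an oriented edge $e$ satisfies $\E J(e)^2\le(1+2\kappa)\E J(e)$. Summing over $e$ gives $\E J_n^2\le(1+2\kappa)n$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}

\subsection{The star}
Let $o$ be the center. For a leaf $j$, let $\sigma_j$ be the first ring of its clock with $U\le p_2$. The $\sigma_j$ are i.i.d., distributed as $\tau\cE/p_2$, and independent of the center's inertia, clock and choices. As long as the center has always preferred arm $2$, leaf $j$ prefers arm $2$ from time $\sigma_j$ on. So the center keeps arm $2$ until it samples some leaf $j$ before $\sigma_j$. It samples each leaf at rate $1/((N-1)\tau_o)$. Thus, for $t\in(0,\infty]$,
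\begin{equation}\label{eq:star}
\P(o\text{ prefers arm 2 up to time }t)\ge q_2\,\E\exp\Big(-\frac1{(N-1)\tau_o}\sum_j\min\{\sigma_j,t\}\Big).
\end{equation}
Part (ii) follows by taking $t=\infty$ and using $\tau_o\ge1$ and Jensen's inequality.

\subsection{When a slow agent keeps the best arm}
Fix a finite graph, the inertias, a vertex $v$, and arbitrary numbers $\lambda_y>0$. Let $T_v$ be the hitting time of $v$ by $X$, and define
\[
\cA=\int_0^{T_v}\lambda_{X_s}\exp\big(-\lambda_{X_s}(T_v-s)\big)\,ds .
\]
Roughly, $\cA$ counts the scales on which the position of the walk reveals the time left until $T_v$.

\begin{lemma}\label{lem:keep}
For every initial set $S_0\ni v$ and every $r>0$, the probability that $v$ ever leaves $S_t$ is at most
\[
\frac1{w_v}\sum_{z\ne v}w_z\Big(\bP_z(\cA<r)+\frac{\rho}{\Delta r}\Big).
\]
\end{lemma}
\begin{proof}
In this proof $S_t$ and $\cL$ refer to the process in which $v$ is never allowed to leave. It is absorbed at $V$ in finite expected time, and \eqref{eq:gen} holds for $x\ne v$. Put
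\[
F(x)=\E\int_0^\infty(1-S_t(x))\,dt,\qquad D(x)=\E\int_0^\infty n_x^+(S_t)\,dt .
\]
The original process agrees with this one until $v$ leaves, which it does at rate $n_v^-$. So the probability in the lemma is at most $w_v^{-1}\sum_{u\in V_v}F(u)$. Integrating \eqref{eq:gen} over time gives
\begin{equation}\label{eq:F}
-QF(x)+\Delta D(x)=1-S_0(x)\le1\qquad(x\ne v).
\end{equation}

\emph{Step 1: a lower bound on $D$.} Fix $y\ne v$ and write $\lambda=\lambda_y$. Let $\omega$ be the law of the walk from $y$ at time $\min\{\cE/\lambda,T_v\}$, and put $\Psi(S)=\omega(S)\in[0,1]$. Since $v\in S$, we have $\Psi(S)\ge\omega(v)=\bE_ye^{-\lambda T_v}$. By \eqref{eq:gen} and the resolvent identity for the stopped walk,
\[
\cL\Psi(S)\ge\sum_{x\ne v}\omega(x)QS(x)=\lambda\big(\Psi(S)-S(y)\big).
\]
Let $\zeta(S)=(1-S(y))\Psi(S)$. If $y\in S$, then $\zeta(S)=0$ and so $\cL\zeta(S)\ge0$. If $y\notin S$, then $\zeta$ and $\Psi$ have the same increments except when $y$ joins, and
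\[
\cL\zeta(S)=\cL\Psi(S)-\rho n_y^+\,\Psi(S\cup\{y\})\ge\lambda\omega(v)-\rho n_y^+.
\]
In both cases $\cL\zeta\ge\lambda\omega(v)(1-S(y))-\rho n_y^+$. Integrate over time and use $\zeta(V)=0\le\zeta(S_0)$. This gives $\rho D(y)\ge\lambda\omega(v)F(y)$. With \eqref{eq:F}, we obtain
\begin{equation}\label{eq:kill}
-QF+kF\le1\ \text{ on }V\setminus\{v\},\qquad\text{where }k(y)=\frac\Delta\rho\,\lambda_y\,\bE_ye^{-\lambda_yT_v}.
\end{equation}

\emph{Step 2: a killed walk.} Let $\varphi(z)=\bE_z\exp(-\int_0^{T_v}k(X_s)\,ds)$. Then $\varphi(v)=1$, and $Q\varphi=k\varphi$ away from $v$. Multiply \eqref{eq:kill} by $w\varphi$ and sum. Since $Q$ is self-adjoint and $F(v)=0$, the left side equals $w_vQF(v)$. Hence
\[
\sum_{u\in V_v}F(u)\le\sum_{z\ne v}w_z\varphi(z).
\]

\emph{Step 3: a bound on $\varphi$.} By the definition of $k$ and the Markov property at time $s$,
\begin{align*}
1\ge1-\varphi(z)&=\bE_z\int_0^{T_v}k(X_s)\,e^{-\int_0^sk(X_u)du}\,ds\\
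&=\frac\Delta\rho\,\bE_z\int_0^{T_v}\lambda_{X_s}e^{-\lambda_{X_s}(T_v-s)}\,e^{-\int_0^sk(X_u)du}\,ds
\ \ge\ \frac\Delta\rho\,\bE_z\Big[\cA\,e^{-\int_0^{T_v}k(X_u)du}\Big].
\end{align*}
Splitting according to whether $\cA<r$ gives $\varphi(z)\le\bP_z(\cA<r)+\rho/(\Delta r)$.
\end{proof}

\subsection{An infinite mean creates many time scales}
Let $s_n(v,z)$ be the probability that the crossing from $v$ to $z$ has at most $n$ steps.

\begin{lemma}\label{lem:scales}
Suppose that $\E\tau=\infty$, and let $r,\delta>0$. There are an integer $n_0$ and a function $\lambda:[1,\infty)\to(0,\infty)$, depending only on $r$, $\delta$ and the law of $\tau$, with the following property. If $\lambda_y=\lambda(\tau_y)$, then for every finite connected graph and all $v\ne z$,
\[
\E\big[\bP_z(\cA<r)\bigm|\tau_v,\tau_z\big]\le\delta+s_{n_0}(v,z).
\]
\end{lemma}
\begin{proof}
Reverse the part of $X$ between its last departure from $z$ and $T_v$. Its sequence of vertices $v=y_0,y_1,y_2,\dots,z$ is a crossing from $v$ to $z$. Indeed, both laws give a path with no interior visit to $\{v,z\}$ a probability proportional to the product of $1/d_y$ over its interior terms. The reversed trajectory $\hat X$ spends successive times $\tau_{y_k}\cE_k$ at the interior terms $y_1,y_2,\dots$, and does not depend on $\tau_v$ or $\tau_z$. If $\hat T$ is its duration, then
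\begin{equation}\label{eq:reverse}
\cA\ge\int_0^{\hat T}\lambda_{\hat X_s}\exp(-\lambda_{\hat X_s}s)\,ds .
\end{equation}

We claim that for all $H\ge1$ and $\delta'>0$ there are $n$, $t$ and $H'>H$, independent of the graph, such that the following holds outside an event of probability $\delta'$. Either the crossing has at most $n$ steps, or $\hat T>t$ and $\hat X$ spends at least three quarters of $[0,t]$ at vertices with inertia in $(H,H']$.

Since $\E\tau=\infty$, we can choose $\eta\le1/4$ so small that $\psi=\psi(\eta)$ satisfies $e^{-\psi/4}\le\delta'/4$ and $4H/\psi\le\delta'/4$. By Lemma~\ref{lem:edges}, we can choose $n$ so that $\P(J_n>\eta n-1)\le\delta'/4$ for every crossing. Put $t=n\psi$, and choose $H'>H$ with $n\P(\tau>H')\le\delta'/4$. Now condition on a crossing with more than $n$ steps and $J_n\le\eta n-1$. Each of the following events has probability at most $\delta'/4$:
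\begin{itemize}
\item The first $n$ holding times sum to at most $t$. This is Lemma~\ref{lem:clock}.
\item Those among them spent at vertices of inertia at most $H$ sum to more than $t/4$. This follows from Markov's inequality, since their expected sum is at most $nH$.
\item One of $y_1,\dots,y_n$ has inertia above $H'$.
\end{itemize}
This proves the claim.

Apply the claim $R=\lceil4r\rceil$ times with $\delta'=\delta/R$, starting from $H_0=1$. This gives $H_0<H_1<\dots<H_R$, times $t_1,\dots,t_R$, and integers whose maximum we call $n_0$. Set $\lambda=1/t_j$ on $(H_{j-1},H_j]$ and $\lambda=1$ elsewhere. Outside an event of probability $\delta+s_{n_0}(v,z)$, the times in $[0,t_j]$ spent at inertias in $(H_{j-1},H_j]$ contribute at least $3/(4e)>1/4$ to \eqref{eq:reverse}, for each $j$. These sets of times are disjoint, so $\cA\ge r$.
\end{proof}

\begin{lemma}\label{lem:foster}
Let $\nu_i\ge0$ satisfy $\sum_i\nu_i\le B$ and $\max_i\nu_i=\nu^*>0$. Then
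\[
\sum_{v\ne z}\nu_v\nu_z\,s_n(v,z)\le8nB\nu^*.
\]
\end{lemma}
\begin{proof}
Let $\cR$ denote effective resistance in $G$ with unit conductances. For a nonempty $I\subseteq V$, simple random walk watched on $I$ is a network walk with the same effective resistances. Its conductance $c_I(v,z)$ is $d_v$ times the probability that the walk from $v$ next visits $I$ at $z$. Also, $1/\cR(v,z)$ is $d_v$ times the probability that this walk reaches $z$ before returning to $v$. So for distinct $v,z\in I$, the product $c_I(v,z)\cR(v,z)$ is the probability that the interior of the crossing avoids $I$. Foster's theorem states that these products sum to $|I|-1$ over unordered pairs.

Put each vertex $i$ in $I$ independently with probability $\theta\nu_i$, where $\theta=1/(2n\nu^*)$. The interior of a crossing with at most $n$ steps avoids $I$ with probability at least $1/2$, independently of whether its endpoints lie in $I$. Taking expectations gives
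\[
\frac{\theta^2}2\sum_{v\ne z}\nu_v\nu_z\,s_n(v,z)\le2\,\E|I|\le2\theta B.\qedhere
\]
\end{proof}

\subsection{Proof of part (i)}
Fix $\eta\in(0,1)$ and a sequence of connected graphs with $N\to\infty$. It suffices to find a subsequence along which $\limsup\fail(G)\le2\eta$.

Let $\Lambda(s)=\sum_i\P(w_i>s)$, and let $W$ be the smallest of $1,2,4,\dots$ with $\Lambda(W)\le\eta$. Then
\[
\P(w_{\max}>W)\le\eta,\qquad\Lambda(W/2)>\eta.
\]
Put $\xi_i=\min\{w_i/W,1\}$ and $\nu_i=\E\xi_i$. Along a subsequence, $\sum_i\nu_i$ either diverges or stays bounded.

\paragraph{Case 1: $\sum_i\nu_i\to\infty$.}
By \eqref{eq:chernoff}, $\sum_i\xi_i\to\infty$ in probability. When $w_{\max}\le W$ we have $w(V)/w_{\max}\ge\sum_i\xi_i$. Lemma~\ref{lem:volume} gives $\limsup\fail(G)\le\eta$.

\paragraph{Case 2: $\sum_i\nu_i\le B$ for a constant $B$.}
Since $d_i\ge1$, we have $B\ge Nm(W)/W$. As $m(W)\ge1$, this forces $W\to\infty$. Then $m(W)\to\infty$, and therefore $W/N\to\infty$. Since $d_i\le N$, it follows that
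\[
\nu^*=\max_i\nu_i\le\frac{m(W/N)}{W/N}\to0 .
\]
Fix an integer $j\ge1$ with $2^jq\eta\ge\log(1/\eta)$, and put $\epsilon=1/(2L^j)$. For large $N$ we have $\epsilon W/d_i\ge1$ for all $i$, so (A) gives $\Lambda(\epsilon W)\ge2^j\Lambda(W/2)>2^j\eta$. Hence, except with probability $\exp(-q\Lambda(\epsilon W))\le\eta$, some $v\in S_0$ has $w_v>\epsilon W$. If this $v$ never leaves $S_t$, the group learns.

Fix $r,\delta>0$ and take $\lambda$ and $n_0$ from Lemma~\ref{lem:scales}. When $w_{\max}\le W$,
\[
\one\{w_v>\epsilon W\}\,\frac{w_z}{w_v}\le\epsilon^{-2}\xi_v\xi_z .
\]
Write $\cA_v$ for the functional $\cA$ with target $v$. Sum the bound of Lemma~\ref{lem:keep} over all $v$ with $w_v>\epsilon W$, and then apply Lemmas~\ref{lem:scales} and~\ref{lem:foster}:
\begin{align*}
\fail(G)&\le2\eta+\epsilon^{-2}\sum_{v\ne z}\E\Big[\xi_v\xi_z\Big(\bP_z(\cA_v<r)+\frac\rho{\Delta r}\Big)\Big]\\
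&\le2\eta+\epsilon^{-2}\Big(B^2\delta+\frac{B^2\rho}{\Delta r}+8n_0B\nu^*\Big).
\end{align*}
Let $N\to\infty$, and then let $\delta\to0$ and $r\to\infty$. This gives $\limsup\fail(G)\le2\eta$. \qed

\section{Proofs of Theorem \ref{thm:rate} and Corollary \ref{cor:degroot}}\label{app:rate}

\paragraph{Upper bounds.}
We may assume that $N\ge4$. Let $\pi_i=d_i/(2|E|)$. A uniformly random oriented edge has both marginals equal to $\pi$, and atoms $1/(2|E|)\le1/N$. By Lemma~\ref{lem:light}, $Z=\sum_i\min\{\pi_i\tau_i,1\}$ has mean at least $h=(c_1/16)\log N$. So $Z\ge h/2$ except with probability $e^{-h/8}$.

Let $Y=\max\{1,\max_i\pi_i\tau_i\}$. A union bound gives $\P(Y>x)\le c_2/x$ for all $x>0$, and $w(V)/w_{\max}\ge Z/Y$. By Lemma~\ref{lem:volume}, when $Z\ge h/2$ the conditional failure probability is at most $\exp(-\beta h/(2Y))$. Since $Y\le c_2/\delta$ with probability at least $1-\delta$, the last assertion of the theorem follows. The first follows from
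\[
\E\exp\Big(-\frac{\beta h}{2Y}\Big)=\P\Big(Y>\frac{\beta h}{2\cE}\Big)\le\frac{2c_2}{\beta h}.
\]

\paragraph{Lower bound.}
Consider the star, and let $t\in(0,\infty]$ with $M=\min\{t,N\}\ge3$. In the notation of \eqref{eq:star}, $\P(\sigma_j>s)\le c_2/(p_2s)$. Thus $\E\min\{\sigma_j,s\}\le C\log s$ for $s\ge3$. We claim that, with probability at least $1/2$,
\[
\sum_j\min\{\sigma_j,t\}\le C(N-1)\log M .
\]
For $t\le N$ this is Markov's inequality. For $t>N$, take $s=4c_2N/p_2$. With probability at least $3/4$ all the $\sigma_j$ are at most $s$, and with probability at least $3/4$ we have $\sum_j\min\{\sigma_j,s\}\le C(N-1)\log N$. This proves the claim.

Independently, $\tau_o>\log M$ with probability at least $c_1/\log M$. By \eqref{eq:star}, the center prefers arm $2$ up to time $t$ with probability at least $c/\log M$. The case $t=\infty$ completes Theorem~\ref{thm:rate}. Finite $t$ gives the lower bound of Theorem~\ref{thm:transient}. \qed

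\paragraph{Proof of Corollary \ref{cor:degroot}.}
The update matrix is irreducible, aperiodic and reversible with respect to $w$. Hence $x_\infty=\sum_iw_ix_i(0)/w(V)$, and its mean squared error is at most $\sigma^2\,\E\sum_i(w_i/w(V))^2$. When $Z\ge h/2$, we have $w_i/w(V)\le\min\{1,2\pi_i\tau_i/h\}$. For $s>0$,
\[
\E\min\{1,s\tau\}^2=\int_0^12u\,\P(\tau>u/s)\,du\le2c_2s .
\]
So the mean squared error is at most $\sigma^2(e^{-h/8}+4c_2/h)$. \qed

\section{Proofs of Proposition \ref{prop:local} and Theorem \ref{thm:transient}}\label{app:transient}

\subsection{Proof of Proposition \ref{prop:local}}
We prove the bound for $S_t$. Applying it with $bt$ and $bT$ then gives the bound for $A_t$. All probabilities here are conditional on the inertias. Define
\[
P_u=e^{uQ},\qquad R=(I-TQ)^{-1}=\frac1T\int_0^\infty e^{-u/T}P_u\,du,\qquad\varepsilon(x)=\sup_{u\le2t}\,\sup_y\,RP_u(x,y).
\]
Let $f_s(x)=\P(x\notin S_s)$ and $\bar n_s(x)=\E\,n_x^+(S_s)$. By \eqref{eq:gen},
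\begin{equation}\label{eq:f}
\partial_sf_s=Qf_s-\Delta\bar n_s .
\end{equation}

\emph{Step 1: the best arm keeps a positive local share.} We show that for all $x$ and all $s\le t$,
\begin{equation}\label{eq:share}
\P\big(RS_s(x)<q/2\big)\le4\varepsilon(x)/\beta .
\end{equation}
Put $a=1+\Delta/2$ and $\theta=\Delta/(2\varepsilon(x))$. For $r\in[0,s]$, let $\mu_r=RP_{a(s-r)}(x,\cdot)$ and $Z_r=\mu_r(S_r)$. Write $z_y=\theta\mu_r(y)$, so that $0\le z_y\le\Delta/2$. At a fixed set $S$, we have $\partial_r\mu_r(S)=-a\sum_y\mu_r(y)(n_y^+-n_y^-)$. The drift of $e^{-\theta Z_r}$, divided by its value, is therefore
\[
\sum_yn_y^+\big[az_y-\rho(1-e^{-z_y})\big]+\sum_yn_y^-\big[e^{z_y}-1-az_y\big].
\]
For $0\le z\le\Delta/2$ we have $e^z-1\le z(1+z)\le az$ and $\rho(1-e^{-z})\ge\rho z(1-\Delta/4)\ge az$. So $e^{-\theta Z_r}$ is a supermartingale. The initial states are independent and $1-e^{-z}\ge3z/4$ on this range, which gives $\E e^{-\theta Z_0}\le e^{-3q\theta/4}$. Since $Z_s=RS_s(x)$, Markov's inequality bounds the left side of \eqref{eq:share} by $e^{-q\theta/4}\le4/(q\theta)=4\varepsilon(x)/\beta$.

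\emph{Step 2: a positive share forces progress.} For every set $S$ we have $RS-S=TRQS\le TRn^+$. Hence $(1-S(x))\,RS(x)\le T\,Rn^+(x)$. Taking expectations and using \eqref{eq:share} gives
\[
T\,R\bar n_s\ge\frac q2\Big(f_s-\frac{4\varepsilon}\beta\Big).
\]
Let $g_s=Rf_s$, so that $f_s=g_s-TQg_s$. Applying $R$ to \eqref{eq:f}, we find that for $s\le t$,
\[
\partial_sg_s\le Qg_s-\frac\beta Tf_s+\frac{4\varepsilon}T=(1+\beta)Qg_s-\frac\beta Tg_s+\frac{4\varepsilon}T .
\]
The operators $P_u$ preserve inequalities, $g_0\le1$, and $1+\beta\le2$. Duhamel's formula therefore gives
\begin{equation}\label{eq:g}
g_s(i)\le e^{-\beta s/T}+\frac4\beta\sup_{u\le2t}P_u\varepsilon(i).
\end{equation}

\emph{Step 3: from $g$ back to $f$.} We have $Qf_s=\E(n^--n^+)\ge-\bar n_s$. So \eqref{eq:f} implies $\partial_sf_s\le a'Qf_s$ for \emph{every} $a'\in[1,\rho]$, and hence $f_t\le P_{a'T}f_{t-T}$. Averaging over $a'$ and using $\rho\le2$ gives
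\begin{equation}\label{eq:back}
f_t\le\frac1{\Delta T}\int_T^{\rho T}P_uf_{t-T}\,du\le\frac{e^2}\Delta\,g_{t-T}.
\end{equation}

\emph{Step 4: occupation times.} For $u\le2t$,
\[
RP_u(x,y)\le\frac1T\int_0^{3t}P_{u'}(x,y)\,du'+e^{-t/T}.
\]
Thus $\varepsilon(x)\le\bE_x[O_{3t}]/T+e^{-t/T}$. By the Markov property, $P_u\varepsilon(i)\le\bE_i[O_{5t}]/T+e^{-t/T}$ for $u\le2t$. Combining this with \eqref{eq:g}, \eqref{eq:back} and $t-T\ge t/2$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:transient}}
The lower bound was proved in Appendix~\ref{app:rate}. The upper bound rests on the following estimate.

\begin{lemma}\label{lem:occupation}
Under (B), if $M=\min\{t,N\}\ge16$, then $\E\,\bE_i[O_t]\le Ct\log\log M/\log M$.
\end{lemma}
\begin{proof}
Since $O_t\le t$, we may assume that $M$ is large. Let $\eta=M^{-1/12}$. By (B), $\psi(\eta)\ge c_3\log M$ for a constant $c_3\in(0,1)$. Put $n=\lceil t/(c_3\log M)\rceil$, so that $n\psi(\eta)\ge t$ and $\min\{\sqrt n,N\}\ge M^{1/3}$.

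The sequence of vertices visited by $X$ is a simple random walk that is independent of the inertias. By Lemma~\ref{lem:edges}, $J_n\le\eta n-1$ except with probability $CM^{-1/6}$. By Lemma~\ref{lem:clock}, the first $n$ holding times then sum to more than $t$, except with probability $M^{-c_3/4}$.

In that case $O_t\le\min\{t,\max_x\tau_x\Gamma_x\}$, where $\Gamma_x$ is the sum of the unit exponentials attached to the visits to $x$ among the first $n$. The $\Gamma_x$ are independent of the inertias, and $\E\sum_x\Gamma_x=n$. So $\P(\max_x\tau_x\Gamma_x>s)\le c_2n/s$ for all $s>0$. Integrating over $s\in[n,t]$ gives
\[
\E\,\bE_i[O_t]\le CtM^{-c}+n+c_2n\log(t/n)\le Ct\,\frac{\log\log M}{\log M}.\qedhere
\]
\end{proof}

Apply Proposition~\ref{prop:local} with $T=t/(C'\log\log M)$, where $C'\ge2$ is large enough that $e^{-ct/T}\le1/\log M$. Average over the inertias and use Lemma~\ref{lem:occupation} at time $5t$. This gives
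\[
\P(i\notin A_t)\le\frac C{\log M}+C\,\frac{(\log\log M)^2}{\log M},
\]
which is the required bound. \qed

\end{document}
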